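# Optimizing F-Measures: The Exact Price of a Fixed Threshold under Prior Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

F-measures can be optimized by fixing a classifier in advance, as in empirical utility maximization, or by choosing all test predictions jointly, as in the decision-theoretic approach. Given the true distribution, the two agree on large i.i.d. test sets. We determine how far apart they can be when the class-conditional distributions are fixed and known, but the number of positives in the test set, assumed to be at least one, has an arbitrary distribution. If the best probability threshold has expected $F_\beta$-measure $U$, then the optimal predictions achieve at most $U-U\ln U$, for every $\beta$ and every test size. Examples with a random class prior approach this bound at every value of $U$, on arbitrarily large test sets. The worst-case gap is therefore exactly $1/e$, which is also the minimax regret of a randomly drawn threshold under unknown prior shift. For i.i.d. test sets with $\beta\le1$, again conditioned on containing a positive, we show that an erasure channel is the exact worst case at every test size and prior. The worst-case gap to the best deterministic classifier is then $1/4$.

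## 1. Introduction

F-measures are standard criteria for tasks with a rare positive class. They do not decompose over instances, and this has led to two notions of optimality. Empirical utility maximization (EUM) seeks a good *instance classifier*, typically a threshold on a score. The decision-theoretic approach (DTA) of Lewis (1995) seeks a good *set classifier*, which sees all the test instances before labelling any of them.

Ye et al. (2012, Theorem 8) proved that, given the true distribution, the two approaches are asymptotically equivalent on i.i.d. test sets. They observed advantages for DTA on rare classes and in domain adaptation, and they left small test sets as an open problem. Dembczyński et al. (2017) obtained a rate of order $\sqrt{\log n/n}$, with constants depending on the class prior. Kotłowski et al. (2026) gave an online rule whose regret against DTA, with exact probabilities, is of order $1/(\gamma^2\sqrt n)$, where $\gamma$ bounds the denominator of the metric from below. These results assume i.i.d. data, and they become vacuous when positives are scarce.

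Lipton et al. (2014) and Dai & Li (2023) showed that the optimal threshold depends on the batch being labelled. Waegeman et al. (2014) studied worst-case regret under arbitrary label dependence. We consider *prior shift*, in which $P(X|Y)$ stays fixed while the share of positives varies between test sets. We know of no earlier sharp comparison of the two approaches in this setting.

Our bounds have the form of prophet inequalities, which compare the expected maximum of $[0,1]$-valued variables with the value $v$ of the best stopping rule. The sharp bound there is $2v-v^2$ for independent variables (Hill, 1983) and $v-v\ln v$ in general (Hill & Kertz, 1983). The constant $1/e$ also arises in pricing without a prior (Bergemann & Schlag, 2008), and our lower bound borrows the extremal distribution of these last two works. Their upper bounds do not apply here, because a fixed threshold adapts to nothing and F-measures are not monotone in the predicted set. Goyal et al. (2023) proved a prophet inequality for a ratio objective, with independent items whose weights are observed. In an F-measure, the denominator depends on hidden labels.

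In Section 2.1, we prove the bound $U-U\ln U$, with a refinement for scores taking finitely many values. In Section 2.2, we construct matching examples and determine the minimax regret under prior shift. In Section 2.3, we find the exact worst case for i.i.d. test sets when $\beta\le1$, and for test sets with a fixed number of positives for every $\beta$. The proofs are in the appendix.

## 2. Theoretical Analysis

Let $\beta\in(0,\infty)$, $b=\beta^2$ and $n\ge2$. For predictions $\mathbf s$ and labels $\mathbf y$ in $\{0,1\}^n$,
$$F_\beta(\mathbf s,\mathbf y)=\frac{(1+b)\sum_i s_iy_i}{b\sum_i y_i+\sum_i s_i}.$$

A *model* is a pair $(P_0,P_1)$ of class-conditional distributions on an instance space $X$. A test set is generated in three steps.

1. Draw the number $K\in\{1,\dots,n\}$ of positives from a distribution $w=(w_1,\dots,w_n)$.
2. Draw $\mathbf y$ uniformly among the vectors with $K$ ones.
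3. Draw $x_i\sim P_{y_i}$ independently.

Throughout, an *i.i.d. test set with prior $\pi\in(0,1)$* is conditioned on containing a positive, so it has this form. So does a test set whose prior is itself random. Scoring test sets without positives as zero, instead of discarding them, preserves the bounds $\Psi_J$ and $\Psi_\infty$ below, since they are concave and vanish at zero.

Define the score $\sigma=dP_1/d(P_0+P_1)$. Under any prior, $P(1|x)$ is a strictly increasing function of $\sigma(x)$. Let $\mathcal T$ consist of the threshold classifiers $\mathrm I(\sigma>\delta)$ and $\mathrm I(\sigma\ge\delta)$ for $\delta\in[0,1]$. We compare
$$U=\sup_{\theta\in\mathcal T}\mathrm E\,F_\beta(\theta(\mathbf x),\mathbf y)
\qquad\text{and}\qquad
D=\sup_{\mathbf s:X^n\to\{0,1\}^n}\mathrm E\,F_\beta(\mathbf s(\mathbf x),\mathbf y).$$
Let $D_k$ be the value of $D$ when $K=k$ always. Then $D\le\sum_kw_kD_k$, because the right side is the value of DTA when it is told $K$.

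A *randomized classifier* labels each instance positive independently, with a probability depending on that instance. If a classifier $\theta$, randomized or not, has true positive rate $r$ and false positive rate $f$, its expected F-measure given $K=k$ is
$$u_k(r,f)=\mathrm E\,\frac{(1+b)T}{T+N+bk},$$
where $T\sim\mathrm{Bin}(k,r)$ and $N\sim\mathrm{Bin}(n-k,f)$ are independent. We also write this as $u_k(\theta)$. Put $u=\sum_kw_ku_k$ and $g_k(r)=u_k(r,0)$.

### 2.1. An Upper Bound for All Test Sizes

A model *has $J$ levels* if $\sigma$ takes exactly $J$ positive values $\sigma_1>\dots>\sigma_J$, ignoring null sets. Let $\theta_j=\mathrm I(\sigma\ge\sigma_j)$ have true positive rate $r_j$, so that $0=r_0<r_1<\dots<r_J=1$.

We first bound the optimal predictions by a weighted sum of fixed thresholds.

**Lemma 1.** *For a model with $J$ levels and any $k$,*
$$D_k\le\sum_{j=1}^J u_k(\theta_j)\Big(1-\frac{g_k(r_{j-1})}{g_k(r_j)}\Big).$$

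The weights depend on $k$. The next lemma allows us to average over $k$ without loss.

**Lemma 2.** *For $0\le r'<r\le1$ and $f\in[0,1]$, both $u_k(r,f)/g_k(r)$ and $g_k(r')/g_k(r)$ are nondecreasing in $k$.*

For $J\ge2$, let
$$\Psi_J(v)=v+(J-1)\,v\,\big(1-v^{1/(J-1)}\big),\qquad \Psi_\infty(v)=v-v\ln v.$$
These are the curves of Hill & Kertz (1983). They increase with $J$ to $\Psi_\infty$. The maximum of $\Psi_J(v)-v$ is $(1-1/J)^J$, and that of $\Psi_\infty(v)-v$ is $1/e$.

**Theorem 3.** *For every model and all $\beta$, $n$ and $w$,*
$$D\le\sum_kw_kD_k\le U-U\ln U\le U+1/e.$$
*If the model has at most $J$ levels, where $J\ge2$, then $\sum_kw_kD_k\le\Psi_J(U)$.*

DTA can adapt both to the share of positives and to the particular instances drawn. Theorem 3 bounds the two advantages together. We show next that the first alone can exhaust the bound.

### 2.2. Lower Bounds and Minimax Regret under Prior Shift

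**Theorem 4.** *Fix $\beta$, $J\ge2$, $v\in(0,1)$ and $\epsilon>0$. There are a model with $J$ levels and a random prior taking $J$ values such that the following hold for all sufficiently large $n$.*

*(a) $U\ge v-\epsilon$, and every classifier, even a randomized one, has expected F-measure at most $v+\epsilon$.*

*(b) A set classifier that selects a member of $\mathcal T$ from $\mathbf x$ alone has expected F-measure at least $\Psi_J(v)-\epsilon$.*

Thus the curves in Theorem 3 are sharp at every point, for every $\beta$. The equivalence theorem of Ye et al. (2012) does not extend to test sets that are i.i.d. given a random prior, and the worst-case failure is exactly $1/e$. The predictions in (b) meet their requirement that tied instances receive the same label.

The best threshold in Theorem 3 depends on $w$. Drawing the threshold at random, once for the whole test set, removes this dependence.

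**Theorem 5.** *(a) For every model, $\beta$ and $n$, there is a finitely supported distribution $\mu$ on $\mathcal T$ such that*
$$\mathrm E_{\theta\sim\mu}\,u_k(\theta)\ge D_k-1/e\qquad\text{for all }k=1,\dots,n.$$
*Hence $\mu$ loses at most $1/e$ to DTA under every $w$.*

*(b) For every $\beta$ and $\epsilon>0$, there is a model with the following property for all large $n$. Every distribution over classifiers, randomized or not, loses at least $1/e-\epsilon$ to DTA on i.i.d. test sets with some prior.*

For infinite test sets, the pricing rule of Bergemann & Schlag (2008) gives an explicit $\mu$. Let $g(r)=(1+b)r/(r+b)$. The population F-measure under prior $\pi$ is
$$g(r)\Big/\Big(1+\frac{1-\pi}{\pi}\cdot\frac{f}{r+b}\Big).\tag{1}$$
Lowering the threshold cannot decrease $f/r$, so it cannot decrease the denominator in (1). Draw $z$ with density $1/z$ on $[1/e,1]$, and use the most selective threshold with $g(r)\ge z$. Suppose the optimal threshold has recall $r^*$ and value $F^*$. Our rule earns at least $zF^*/g(r^*)$ whenever $z\le g(r^*)$, and so at least $F^*-1/e$ on average. This argument compares only fixed thresholds. Lemmas 1 and 2 are what carry the constant over to optimal predictions on finite test sets.

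### 2.3. The Exact Worst Case without Shift

We now consider two sampling schemes in which the prior does not vary:

- **(A)** the test set is i.i.d. with prior $\pi$, and $\beta\le1$;
- **(B)** $K$ equals a fixed $k<n$, and $\beta$ is arbitrary.

In both, $u(r,f)$ is continuous, strictly increasing in $r$, and strictly decreasing in $f$ when $r>0$. Every model has $U\ge u(1,1)>0$. For $v\in[u(1,1),1)$, there are unique $r_v\in(0,1)$ and $f_v\in(0,1]$ with
$$u(r_v,0)=u(1,f_v)=v.$$
Define the *erasure model* $\mathcal E_v$ on $X=\{+,?,-\}$ by
$$P_1(+)=r_v,\qquad P_1(?)=1-r_v,\qquad P_0(?)=f_v,\qquad P_0(-)=1-f_v.$$
Each instance either reveals its label or is erased.

**Lemma 6.** *Under (A) or (B), $u\ge v$ on the segment joining $(r_v,0)$ to $(1,f_v)$.*

**Theorem 7.** *(a) Assume (A) or (B), and let $v\in[u(1,1),1)$. Among all models with $U=v$, the model $\mathcal E_v$ has the largest $D$. No deterministic classifier has value above $v$ in $\mathcal E_v$.*

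*(b) Under (A) or (B), every model satisfies $D\le2U-U^2\le U+1/4$.*

*(c) Fix any $\beta$, any $v\in(0,1)$ and any $n$ with $(1+b)/(n+b)\le v$. Under (B) with $k=1$, the model $\mathcal E_v$ has $D=2v-v^2$. For the same model on i.i.d. test sets, as $\pi\to0$, the best deterministic classifier's value tends to $v$ and $D$ tends to $2v-v^2$.*

Part (a) reduces the worst case for given $n$, $\pi$ and $U$ to one explicit three-point model.

For a small example, take $\beta=1$ and three instances, one of which is positive. The positive is revealed with probability $1/2$, and the negatives are always erased. The best deterministic classifier scores $1/2$, while DTA scores $3/4$. Randomization helps only slightly: accepting an erased instance with probability $q$ gives at most
$$\tfrac12+\tfrac1{12}\,q(1-q)(2-q)<0.533.$$

## 3. Conclusion

We compared the two approaches when the class-conditional distributions are known and the test set contains a positive. Under arbitrary prior shift, the worst-case advantage of DTA is $1/e$ for every $\beta$. On i.i.d. test sets with $\beta\le1$, its worst-case advantage over deterministic classifiers is $1/4$.

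Several cases are not settled here. For i.i.d. test sets with $\beta>1$, our results only place the worst-case gap between $1/4$ and $1/e$. For i.i.d. test sets with $\beta=1$ and randomized classifiers, they place it between $0.21$ and $1/4$. Theorem 4 uses widely separated priors, and it would be useful to know the constant for a bounded shift. Covariate shift is outside our setting.

## Appendix. Proofs

We repeatedly use Chebyshev's association inequality: two nondecreasing functions of a real random variable have nonnegative covariance. The covariance is positive if both are strictly increasing and the variable is not constant. In particular, reweighting a density by a nondecreasing function cannot lower the mean of a nondecreasing function.

We also need a formula for $D$. Let $\bar P=(P_0+P_1)/2$, so that $dP_1=2\sigma\,d\bar P$ and $dP_0=2(1-\sigma)\,d\bar P$. Then
$$D=\mathrm E_{\mathbf x\sim\bar P^n}\,\Phi(\sigma(x_1),\dots,\sigma(x_n)),\tag{2}$$
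where
$$\Phi(\mathbf z)=2^n\max_{\mathbf s}\sum_{\mathbf y\ne\mathbf 0}\mathrm P(\mathbf y)F_\beta(\mathbf s,\mathbf y)\prod_iz_i^{y_i}(1-z_i)^{1-y_i}.$$
The function $\Phi$ does not depend on the model. It is continuous, and it is convex in each coordinate separately.

*Proof for Lemma 1.* Let $K=k$, $c=bk$, $h(t)=t/(t+c)$ and $q_i=\mathrm P(y_i=1|\mathbf x)$. Swapping labels $i$ and $i'$ shows that $q_i-q_{i'}$ is a nonnegative multiple of $\sigma(x_i)-\sigma(x_{i'})$. Also, $q_i=0$ if $\sigma(x_i)=0$. Sort the instances by decreasing score, so that $q_1\ge\dots\ge q_n$.

The denominator of $F_\beta$ depends only on the number $m$ of predicted positives. So the best prediction of size $m\ge1$ has conditional value $(1+b)\sum_{i\le m}q_i/(m+c)$. The numbers $d_i=h(i)-h(i-1)$ are positive and decreasing, and the association inequality gives
$$\frac{\sum_{i\le m}q_i}{m+c}=\frac1m\sum_{i\le m}q_i\sum_{i\le m}d_i\le\sum_{i\le m}q_id_i\le\sum_{i\le n}q_id_i.$$
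The last expression does not depend on $m$.

Let $M_j$ and $T_j$ count the predicted positives and the true positives of $\theta_j$, with $M_0=T_0=0$. On the ranks $M_{j-1}<i\le M_j$, the $q_i$ are equal and sum to $\mathrm E(T_j-T_{j-1}|\mathbf x)$, while the $d_i$ sum to
$$\frac{c\,(M_j-M_{j-1})}{(M_{j-1}+c)(M_j+c)}.$$
Taking expectations and using $M_{j-1}\ge T_{j-1}$, we obtain
$$\begin{aligned}
D_k&\le(1+b)\sum_j\mathrm E\,\frac{c\,(T_j-T_{j-1})}{(T_{j-1}+c)(M_j+c)}\\
&=(1+b)\sum_j\mathrm E\Big[\frac{T_j}{M_j+c}\Big(1-\frac{h(T_{j-1})}{h(T_j)}\Big)\Big],
\end{aligned}\tag{3}$$
where the integrand is zero if $T_j=0$.

Fix $j$, and let $\rho=r_{j-1}/r_j$ and $N=M_j-T_j$. Given $T_j=t$, the count $T_{j-1}$ is $\mathrm{Bin}(t,\rho)$. The count $N$ is independent of $(T_{j-1},T_j)$. Hence the $j$th expectation in (3) equals $\mathrm E[h(T_j)A(T_j)(1-B(T_j))]$, where for $t\ge1$
$$A(t)=\mathrm E\,\frac{t+c}{t+N+c},\qquad
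B(t)=\frac{\mathrm E\,h(\mathrm{Bin}(t,\rho))}{h(t)}=\mathrm E\,\frac{(1+c/t)Z_t}{Z_t+c/t},$$
and $Z_t$ is the mean of the first $t$ terms of an i.i.d. Bernoulli$(\rho)$ sequence.

Clearly $A$ is nondecreasing. For $z\in[0,1]$, the function $(1+\epsilon)z/(z+\epsilon)$ is concave in $z$ and nonincreasing in $\epsilon$. Since $\mathrm E(Z_t|Z_{t+1})=Z_{t+1}$, Jensen's inequality shows that $B$ is nondecreasing too. The association inequality, for the law of $T_j$ reweighted by $h$, now gives
$$\mathrm E[hA(1-B)]\le\mathrm E[hA]\Big(1-\frac{\mathrm E[hB]}{\mathrm E[h]}\Big)=\frac{u_k(\theta_j)}{1+b}\Big(1-\frac{g_k(r_{j-1})}{g_k(r_j)}\Big).$$
Substituting in (3) proves the lemma. □

*Proof for Lemma 2.* Let $c=bk$, $q=1-r+rt$ and $T'\sim\mathrm{Bin}(k-1,r)$. Singling out one positive instance and using $1/(1+z)=\int_0^1t^z\,dt$, we get
$$u_k(r,f)=(1+b)\,kr\int_0^1t^{bk}q^{k-1}(1-f+ft)^{n-k}\,dt.\tag{4}$$
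Thus $u_k(r,f)/g_k(r)$ is the mean of $(1-f+ft)^{n-k}$ under the density proportional to $t^{bk}q^{k-1}$. This integrand is nondecreasing in both $t$ and $k$. Raising $k$ by one reweights the density by the increasing function $t^bq$. This proves the first claim.

For the second, differentiate the binomial expectation defining $g_k$:
$$g_k'(r)=(1+b)\,kc\,\mathrm E\Big[\frac1{T'+c}-\frac1{T'+1+c}\Big]=(1+b)\,kc\int_0^1t^{c-1}(1-t)q^{k-1}\,dt.$$
The function $t^c(1-t)q^{k-1}$ vanishes at both endpoints. Integrating its derivative gives
$$\int_0^1t^cq^{k-1}dt=c\int_0^1t^{c-1}(1-t)q^{k-1}dt+(k-1)r\int_0^1t^c(1-t)q^{k-2}dt.$$
Therefore
$$\frac{g_k(r)}{r\,g_k'(r)}=1+\frac{(k-1)r}{bk}\;\mathrm E\Big[\frac tq\Big],$$
where $t$ has density proportional to $t^{bk-1}(1-t)q^{k-1}$. Since $t/q$ is nondecreasing in $t$, the same reweighting argument shows that the right side is nondecreasing in $k$. So $g_k'/g_k$ is nonincreasing in $k$. Integrating over $[r',r]$ proves the claim for $r'>0$, and the case $r'=0$ is trivial. □

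*Proof for Theorem 3.* First suppose that the model has exactly $J$ levels. If $J=1$, Lemma 1 gives $\sum_kw_kD_k\le U$, so assume $J\ge2$. Let $G_j=\sum_kw_kg_k(r_j)$, so that $0=G_0<G_1<\dots<G_J=1$.

For each $j$, give $k$ the probability $w_kg_k(r_j)/G_j$. By Lemma 2, $u_k(\theta_j)/g_k(r_j)$ is nondecreasing in $k$, and $1-g_k(r_{j-1})/g_k(r_j)$ is nonincreasing. Lemma 1 and the association inequality yield
$$\sum_kw_kD_k\le\sum_ju(\theta_j)\Big(1-\frac{G_{j-1}}{G_j}\Big)\le\sum_j\min(U,G_j)\Big(1-\frac{G_{j-1}}{G_j}\Big).\tag{5}$$

Let $l$ be the first index with $G_l\ge U$. The first $l$ terms on the right sum to $U+G_{l-1}(1-U/G_l)$. This equals $U$ if $l=1$, and it is at most $U+U(1-U/G_l)$ otherwise. Hence (5) is at most
$$U+U\sum_i(1-z_i),$$
where the $z_i$ are the ratios $G_{j-1}/G_j$ for $j>l$, together with $U/G_l$ if $l>1$. There are at most $J-1$ of them, and their product is at least $U$. Pad the list with ones to length $J-1$. The inequality of arithmetic and geometric means then gives the bound $\Psi_J(U)\le\Psi_\infty(U)$. Since $\Psi_J$ increases with $J$, this covers models with fewer levels.

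For a general model, replace $x$ by $\lceil L\sigma(x)\rceil$ for an integer $L$. The new score is the $\bar P$-average of $\sigma$ over a bin. It is within $1/L$ of $\sigma$ and preserves the order of the bins. Thus the new threshold classifiers belong to $\mathcal T$, and the new value $U^{(L)}$ is at most $U$. Since $\Psi_\infty$ is increasing, $\sum_kw_kD_k^{(L)}\le\Psi_\infty(U)$. By (2), $D_k^{(L)}\to D_k$ as $L\to\infty$. □

*Proof for Theorem 4.* Let $z=v^{1/(J-1)}$. For $1\le j\le J$, put $G_j=z^{J-j}$ and define $r_j$ by $g(r_j)=G_j$. Put $G_0=r_0=0$. For small $\eta>0$, take $X=\{1,\dots,J+1\}$ and
$$P_1(j)=r_j-r_{j-1},\qquad P_0(j)=\eta^{2(J-j)+2}\qquad(j\le J).$$
The point $J+1$ carries the rest of $P_0$ and none of $P_1$. For small $\eta$, the score is strictly decreasing in $j$. The prior is $\pi_H$, where
$$\pi_i=\eta^{2(J-i)+1},\qquad \mathrm P(H\ge i)=v/G_i\qquad(1\le i\le J).$$

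We first consider the population F-measure (1). All $o(1)$ terms refer to $\eta\to0$ and are uniform over classifiers.

Let $\theta:X\to[0,1]$ be a randomized classifier. If $\theta\le\sqrt\eta$ everywhere, its F-measure is at most $g(\sqrt\eta)=o(1)$. Otherwise, let $j$ be the largest point with $\theta(j)>\sqrt\eta$.

- Under a prior $\pi_i$ with $i<j$, we have $f/\pi_i\ge1/(2\sqrt\eta)$, so the F-measure is $o(1)$.
- Under a prior $\pi_i$ with $i\ge j$, we have $r\le r_j+\sqrt\eta$, so the F-measure is at most $G_j+o(1)$.

The average over $H$ is therefore at most $v+o(1)$.

Conversely, $\theta_j$ has F-measure $G_j-o(1)$ under every $\pi_i$ with $i\ge j$. So $\theta_1$ averages $v-o(1)$, and $\theta_H$ averages $\mathrm E\,G_H-o(1)$, where
$$\mathrm E\,G_H=\sum_j(G_j-G_{j-1})\frac v{G_j}=v+(J-1)v(1-z)=\Psi_J(v).$$

Fix $\eta$ so that these errors are below $\epsilon/2$, and let $n\to\infty$. The probability of having no positive tends to zero. Given $H$, each empirical confusion frequency has variance at most $1/n$ before conditioning, and the population denominator is at least $b\min_i\pi_i>0$. Hence expected F-measures converge to (1), uniformly over classifiers. This proves (a).

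The frequency of the point $J+1$ in $\mathbf x$ converges in probability to $(1-\pi_H)P_0(J+1)$. These $J$ limits are distinct, so choosing the nearest one gives an estimate $\hat H$ with $\mathrm P(\hat H=H)\to1$. The set classifier $\theta_{\hat H}$ proves (b). □

*Proof for Theorem 5.* (a) Every sequence in $\mathcal T$ has a monotone subsequence, whose pointwise limit is in $\mathcal T$. So the vectors $(u_k(\theta))_{k\le n}$, for $\theta\in\mathcal T$, form a compact set. Let $C$ be its convex hull, which is compact too. By the minimax theorem and Theorem 3,
$$\max_{\mathbf z\in C}\min_w\sum_kw_k(z_k-D_k)=\min_w\max_{\mathbf z\in C}\sum_kw_k(z_k-D_k)\ge-1/e.$$
A maximizer on the left is a finite mixture of thresholds, which we take as $\mu$.

(b) Apply Theorem 4 with large $J$, a small error, and $v$ maximizing $\Psi_J(v)-v$. Every distribution over classifiers then loses at least $1/e-\epsilon$ under the resulting $w$. This $w$ is a mixture of $J$ i.i.d. schemes. Since $D$ is convex in $w$ and the classifiers' value is linear in $w$, the loss is at least as large under one of these schemes. □

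*Proof for Lemma 6.* **Scheme (B).** We use a theorem of Ball (1988): if $\psi:\mathbb R^d\to[0,\infty)$ is even and log-concave, with finite positive integral, then $\|z\|=(\int_0^\infty\psi(sz)\,ds)^{-1}$ defines a norm. Take
$$\psi(z)=(1-|z_0|)^{bk}(1-|z_1|)^{k-1}(1-|z_2|)^{n-k}$$
on $(-1,1)^3$, and zero elsewhere. By (4), $u(r,f)=(1+b)kr/\|(1,r,f)\|$. Thus the set $\{u\ge v\}$ is convex.

**Scheme (A).** We show that $u$ has a negative second derivative at every interior critical point of the segment. Its minimum on the segment is then at an endpoint. The argument compares moments by counting sign changes, a standard device in reliability theory (Barlow & Proschan, 1975).

Let $p_{11}=\pi r$, $p_{10}=\pi(1-r)$, $p_{01}=(1-\pi)f$ and $p_{00}=(1-\pi)(1-f)$. All four are positive inside the segment. Parametrize the segment by $a=p_{11}$, so that $p_{01}=\lambda(a-a_0)$ for constants $\lambda,a_0>0$. For $s\in(0,1)$, put
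$$t=1-s,\qquad Q=p_{11}t^{1+b}+p_{10}t^b+p_{01}t+p_{00}.$$
Monotonicity below refers to the variable $s$.

Singling out one true positive, as in (4), shows that $u$ is a positive constant times
$$\varphi(a)=a\int_0^1t^bQ^{n-1}\,ds.$$
Let $\nu$ be the probability measure with density $Ct^bQ^{n-1}$, where $C$ is the normalizing constant. Put
$$\kappa=-a\,\frac{\partial Q}{\partial a}=as(t^b+\lambda),\qquad Z=\kappa/Q.$$
Then
$$C\varphi'=1-(n-1)\mathrm E_\nu Z,\qquad Ca\varphi''=(n-1)\big[(n-2)\mathrm E_\nu Z^2-2\mathrm E_\nu Z\big].$$
This settles $n=2$.

For $n\ge3$, let $R(s)=\nu((s,1))$ and $W=R^{-1/n}-1$. Since $R$ is uniformly distributed under $\nu$,
$$\mathrm E_\nu W=\frac1{n-1},\qquad \mathrm E_\nu W^2=\frac2{(n-1)(n-2)}.$$
It therefore suffices to show that
$$\mathrm E_\nu Z=\mathrm E_\nu W\quad\Longrightarrow\quad\mathrm E_\nu Z^2<\mathrm E_\nu W^2.\tag{6}$$
We do so in three steps.

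(a) Let $B=Q(1+W)$. We first show that $(B-1)/s$ is positive and strictly increasing.

For $\gamma\ge0$, let $\Delta_\gamma=R-(t^\gamma Q)^n$. Then $\Delta_\gamma(0)=0$, $\Delta_\gamma(1)\le0$, and
$$\Delta_\gamma'(s)=t^bQ^{n-1}(\chi_\gamma-C),\qquad \chi_\gamma=n\,t^{\gamma(n-1)-b}\,\frac{d}{dt}(t^\gamma Q).$$
The function $\chi_\gamma$ is a nonconstant positive combination of powers of $t$, so it is strictly convex in $\ln t$. The signs of $\Delta_\gamma'$ therefore form a subsequence of $+,-,+$. Given the endpoint values, once $\Delta_\gamma$ is nonpositive at an interior point, it stays nonpositive.

For $\gamma=0$, the function $\chi_0=n\big((1+b)p_{11}+bp_{10}/t+p_{01}t^{-b}\big)$ is strictly increasing. The signs of $\Delta_0'$ then form a subsequence of $-,+$, so $\Delta_0<0$ on $(0,1)$. This says that $B>1$.

Now $\Delta_\gamma\le0$ is equivalent to $B\ge t^{-\gamma}$. Hence $B=t^{-\gamma(s)}$ with $\gamma(s)$ positive and nondecreasing. The claim follows, because $(t^{-\gamma}-1)/s$ is strictly increasing in both $s$ and $\gamma>0$.

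(b) Next we turn (6) into a covariance inequality. Direct calculation gives $1-Q-\kappa=\pi(1-t^b)-\lambda a_0s$. Thus
$$\Lambda:=\frac{Q(W-Z)}s=\frac{B-1}s+\pi\,\frac{1-t^b}s-\lambda a_0.$$
Since $b\le1$, the function $1-t^b$ is convex in $s$, so $\Lambda$ is strictly increasing.

Let $\nu^*$ be $\nu$ reweighted by $s/Q$. The hypothesis of (6) says that $\mathrm E_{\nu^*}\Lambda=0$, and its conclusion says that
$$\mathrm E_{\nu^*}[\Lambda\,(W+Z)]>0.\tag{7}$$
These expectations are finite, since $Q\ge p_{00}$ and $W\in L^2(\nu)$.

(c) We prove (7) in two cases.

*Case 1: $b\ge1/2$ or $(n-3)a\ge3$.* Write $W+Z=W_1+aV$, where
$$W_1=\frac{B-1+p_{10}(1-t^b)+(p_{01}+\lambda a)s+a}{Q},\qquad V=\frac{(2s-1)t^b}{Q}.$$
The function $W_1$ is strictly increasing, so $\mathrm E_{\nu^*}[\Lambda W_1]>0$. It remains to show that $\mathrm E_{\nu^*}[\Lambda V]\ge0$.

The mean $\bar V=\mathrm E_{\nu^*}V$ has the sign of $\int_0^1s(2s-1)\,t^{2b}Q^{n-3}\,ds$. If $b\ge1/2$, then $t^{2b}Q^{n-3}$ is $t$ times a positive nonincreasing function, and $\int_0^1s(2s-1)t\,ds=0$. If $(n-3)a\ge3$, then
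$$-\frac d{ds}\ln(t^{2b}Q^{n-3})\ge\frac{2b}t+3t^b\ge3,$$
using $t^b\ge1-b\ln(1/t)$ and $1/t\ge e\ln(1/t)$. So $t^{2b}Q^{n-3}$ is $e^{-3s}$ times a positive nonincreasing function, and
$$\int_0^1s(2s-1)e^{-3s}\,ds=\frac{1-22e^{-3}}{27}<0.$$
In either event, replacing the nonincreasing factor by its value at $s=1/2$ can only raise the integral. Hence $\bar V\le0$.

On $(0,1/2]$, the function $-V=\frac{1-2s}t\cdot\frac{t^{1+b}}Q$ is a product of nonnegative decreasing functions. On $[1/2,1)$, we have $V\ge0$. So $V-\bar V$ changes sign once, from negative to positive, at some $s_0$. Consequently,
$$\mathrm E_{\nu^*}[\Lambda V]=\mathrm E_{\nu^*}\big[(\Lambda-\Lambda(s_0))(V-\bar V)\big]\ge0.$$

*Case 2: $b<1/2$ and $(n-3)a<3$.* Here $na<6$. We show that $W+Z$ is strictly increasing, which gives (7).

Since $Q$ is decreasing, $R\le CQ^{n-1}t^{1+b}/(1+b)$, so $-R'/R\ge(1+b)/t$. Together with $B>1$, this gives
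$$tQ\,W'\ge\frac{1+b}n.$$
Also,
$$tQ\,Z'\ge t\kappa'\ge a\big((1+b)t^{1+b}-bt^b\big)\ge-a\Big(\frac b{1+b}\Big)^{1+2b},$$
where the last step minimizes at $t=b^2/(1+b)^2$. Thus $(W+Z)'>0$ provided that
$$na<\frac{(1+b)^2}b\Big(1+\frac1b\Big)^{2b}.$$
For $b\le1/4$, the first factor alone exceeds $6$. For $1/4<b<1/2$, the product exceeds $4\sqrt3>6$. This proves (7), and hence the lemma. □

*Proof for Theorem 7.* (a) In $\mathcal E_v$, a deterministic classifier that rejects "?" has $r\le r_v$, and one that accepts it has $f\ge f_v$. Either way its value is at most $v$. Accepting only "+" attains $v$, so $\mathcal E_v$ has $U=v$.

The score $\sigma^*$ of $\mathcal E_v$ takes values in $\{0,\delta,1\}$, where $\delta=(1-r_v)/(1-r_v+f_v)$. The segment in Lemma 6 lies on the line
$$(1-\delta)r-\delta f=(1-\delta)r_v.$$

Take any model with $U=v$, and let $(r,f)$ be the rates of $\mathrm I(\sigma>\delta)$. Put $r'=r_v+\delta f/(1-\delta)$. If $r>r'$, then $(r',f)$ is on the segment, and Lemma 6 gives $u(r,f)>u(r',f)\ge v$. This contradicts $U=v$. Hence $r\le r'$. With each score distributed according to its own model's $\bar P$, we obtain
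$$\mathrm E(\sigma-\delta)_+=\frac{(1-\delta)r-\delta f}2\le\frac{(1-\delta)r_v}2=\mathrm E(\sigma^*-\delta)_+.$$
Both scores have mean $1/2$.

Let $\phi$ be continuous and convex on $[0,1]$, and let $\hat\phi\ge\phi$ be its piecewise linear interpolant at $0,\delta,1$. Then $\hat\phi(z)$ is an affine function plus a nonnegative multiple of $(z-\delta)_+$, so
$$\mathrm E\phi(\sigma)\le\mathrm E\hat\phi(\sigma)\le\mathrm E\hat\phi(\sigma^*)=\mathrm E\phi(\sigma^*).$$
This is the criterion of Blackwell (1953) for $\mathcal E_v$ to be the more informative experiment. Applying the inequality to one coordinate of (2) at a time proves (a).

(b) The case $U=1$ is trivial. Otherwise, apply (a), and then apply Theorem 3 to $\mathcal E_U$. This model has two levels, and $\Psi_2(U)=2U-U^2$.

(c) For $k=1$, we have $u(1,1)=(1+b)/(n+b)\le v$, so $\mathcal E_v$ is defined, and $r_v=v$. Predict the instance "+" alone if it appears, and predict all erased instances otherwise. The first event has probability $v$ and yields F-measure $1$. The second yields conditional expectation $u_1(1,f_v)=v$. Thus $D\ge v+(1-v)v$, and (b) gives equality.

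Finally, as $\pi\to0$, the distribution $w$ of an i.i.d. test set tends to the point mass at $k=1$. Since $0\le F_\beta\le1$, the values of all instance classifiers and set classifiers converge uniformly. □
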